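\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs,float,tcolorbox}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\prob}{\mathrm{P}}
\newcommand{\ET}{\mathcal{E}_T}
\newcommand{\muh}{\widehat{\mu}}
\newcommand{\KL}{\mathrm{KL}}

\title{\textbf{A Short Proof of the Instability of\\ Optimism-Based Bandit Algorithms}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Classical confidence intervals remain valid for bandit data when the number of pulls of each arm is asymptotically deterministic, a property known as \emph{stability}. A theorem of Praharaj and Khamaru says that stability fails on identical arms for optimistic rules whose exploration bonus is eventually of the order of the standard error. We prove this theorem in under a page, by comparing two indices at a single round. The only tools are Kolmogorov's inequality and the central limit theorem for i.i.d.\ sums. The proof uses one of the three original assumptions, and finite variance in place of sub-Gaussianity. We also state the conventions on which the original theorem tacitly relies, and show that it is false without them. The same argument gives the instability of MOSS and eight of its variants.
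\end{abstract}

\section{Introduction}

A bandit algorithm decides how often to sample an arm by looking at the rewards. Its sample sizes are therefore random, and its sample means need not be asymptotically normal.

We consider a fixed number $K\ge2$ of arms and a horizon $T$. In round $t$ the learner pulls an arm $A_t\in[K]$ and receives a fresh draw from that arm's reward distribution, which does not depend on $T$. Write $n_{a,t}$ and $\muh_{a,t}$ for the number of pulls and the average reward of arm $a$ after $t$ rounds. An \emph{optimism-based rule} pulls every arm once and then chooses
\begin{equation}\label{eq:rule}
A_{t+1}\in\arg\max_{a\in[K]}U_a(t),
\end{equation}
where the index $U_a(t)$ is computed from the first $t$ rounds and may depend on $T$. The following condition, which goes back to \citet{LW}, restores asymptotic normality.

\begin{definition}
A rule is \emph{stable} if there are deterministic numbers $n^*_{a,T}\to\infty$ with
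\begin{equation}\label{eq:stable}
n_{a,T}/n^*_{a,T}\xrightarrow{\prob}1\qquad\text{as }T\to\infty,\text{ for each }a\in[K].
\end{equation}
\end{definition}

Theorem~1 of \citet{PK} gives conditions on the indices under which a rule is unstable on identical arms. Our aim is a short and elementary proof of that theorem.

\subsection{Related Work}

The proof of \citet{PK} bounds from below the probability that one arm receives every pull after time $T/2K$. It embeds auxiliary indices in a Markov chain and splits this probability into three factors. One factor is then controlled through extensions of the optional stopping theorem and of Doob's inequality, followed by folded-normal and sub-Gaussian moment bounds. We need none of these steps.\footnote{This also avoids a gap. The factorization rests on their Lemma~6, which asserts that the past and future of a Markov chain are independent given that the present lies in a set. That can fail, for example when the set is the whole state space.}

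\citet{CL} show by a change of measure that, under mild regularity conditions, every minimax-optimal algorithm is unstable on two identical Gaussian arms. This is part of a general trade-off between regret and variability of the pull counts, which \citet{WYZ} sharpen. These results do not imply the theorem considered here. It allows general reward distributions, and it covers rules with linear regret, such as the greedy rule.

The idea that an unlucky arm is abandoned while another arm's index stays high is not ours. It drives the proof of \citet{PK}. Earlier, \citet{BHSS} used it to prove learning failures in Bernoulli bandits, for indices within a constant multiple of $n_{a,t}^{-1/2}$ of the sample mean. They apply anti-concentration and martingale bounds to rewards drawn in advance, and theirs is the closest method to ours. Drawing the rewards in advance is itself standard \citep[Section~4.6]{LS}.

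\subsection{Contributions}

Two choices make the proof short. First, we do not follow the algorithm through time. We ask only whether one arm gets one particular pull. Second, we place the bad luck in a fixed block of rewards that the algorithm has not yet seen, so that independence is immediate.

Section~\ref{sec:moss} recalls the algorithms of interest. Section~\ref{sec:main} states Theorem~\ref{thm:main} and a corollary for those algorithms. Section~\ref{sec:proof} contains the entire proof of the theorem. The appendices prove the corollary and give counterexamples; the theorem does not depend on them.

\section{The MOSS Family of Algorithms}\label{sec:moss}

MOSS \citep{AB} and its variants use, with $n=n_{a,t}$, an index of one of the forms
\[
\text{additive: }\ \muh_{a,t}+\sqrt{f/n},
\qquad\qquad
\text{KL: }\ \sup\{q\in I:\KL(\muh_{a,t},q)\le f/n\}.
\]
Here $\KL$ is the divergence of a one-parameter family with set of means $I$, and we set the index to $\muh_{a,t}$ if no $q$ qualifies. Table~\ref{tab:moss} lists the versions considered by \citet{PK}. Ties are broken uniformly at random.

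\begin{table}[H]
\centering
\caption{Exploration levels. Here $\log^+=\max(\log,0)$ and $\phi(x)=(\log^+x)(1+(\log^+x)^2)$.}
\label{tab:moss}
\renewcommand{\arraystretch}{1.25}
\small
\begin{tabular}{lll}
\toprule
Algorithm & Form & $f$\\
\midrule
MOSS & additive & $\log^+(T/(Kn))$\\
Anytime-MOSS & additive & $\log^+(t/(Kn))$\\
Vanilla-MOSS & additive & $\log(T/n)$\\
OC-UCB & additive & $2(1+\epsilon)\log(T/t)$\\
ADA-UCB & additive & $2\log^+(T/H)$, where $H=\sum_j\min\{n,\sqrt{n\,n_{j,t}}\}$\\
KL-MOSS & KL & $\log^+(T/n)$\\
KL-UCB++ & KL & $\log^+(x(\log^+x)^2+1)$, where $x=T/(Kn)$\\
KL-UCB-Switch & KL, then additive & as KL-MOSS if $n\le(T/K)^{1/5}$, else as MOSS\\
Anytime KL-UCB-Switch & KL, then additive & $\phi(t/(Kn))$ if $n\le(t/K)^{1/5}$, else half of this\\
\bottomrule
\end{tabular}
\end{table}

\section{Instability of Optimism-Based Rules}\label{sec:main}

From now on all arms have the same reward distribution, with mean $\mu$ and variance $\sigma^2$. Put
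\[
s=\Big\lfloor\frac{T}{2K}\Big\rfloor,\qquad
k=\Big\lfloor\frac{3T}{4K^2}\Big\rfloor,\qquad
\ET=\Big\{\frac{T}{4K^2}\le n_{j,s}\le\frac{3T}{4K^2}\ \text{ for all }j\in[K]\Big\}.
\]
The original theorem asserts instability for $1$-sub-Gaussian rewards under three assumptions.

\paragraph{Assumption A.}
\begin{itemize}
\item[(A1)] The indices depend on the data only through the current sample means and pull counts.
\item[(A2)] An arm's index does not rise in a round in which that arm is not pulled.
\item[(A3)] There is a constant $\beta\ge0$ such that on $\ET$, whenever $T/2K\le t\le T$,
\begin{equation}\label{eq:sandwich}
|U_j(t)-\muh_{j,t}|\le\beta/\sqrt{n_{j,t}}\qquad\text{for all }j\in[K].
\end{equation}
\end{itemize}
The original form of (A3) has a lower constant $\beta_1$ and an upper constant $\beta_2$. It is equivalent to ours, with $\beta=\max(|\beta_1|,|\beta_2|)$.

Assumption (A3) says nothing about a rule that avoids $\ET$. The original proof excludes such rules by deducing $\prob(\ET)\to1$ from stability. That deduction is its Lemma~2, applied at time $T/2K$, and it uses two unstated conventions.
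\begin{itemize}
\item[(C1)] The rule is symmetric: permuting the arms does not change the law of $(n_{1,t},\dots,n_{K,t})_{K\le t\le T}$.
\item[(C2)] If the rule is stable, then its counts $n_{a,s}$ also satisfy \eqref{eq:stable}, with their own deterministic normalizers. This is automatic when the rule does not use the horizon.
\end{itemize}
It also needs $\sigma>0$. Appendix~\ref{app:examples} shows that the original statement becomes false if any one of these three conditions is simply dropped. Part~(b) below is therefore the theorem of \citet{PK}, with its conventions written out, and without (A1), (A2) or sub-Gaussianity. Part~(a) is stronger. It needs neither convention, and leaves out only the rules for which (A3) is asymptotically vacuous.

\begin{tcolorbox}
\begin{theorem}\label{thm:main}
Let $K\ge2$ arms share a reward distribution with $0<\sigma^2<\infty$, and let the rule \eqref{eq:rule} satisfy \textup{(A3)}.
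\begin{itemize}
\item[\textup{(a)}] If $\prob(\ET)$ does not tend to $0$, the rule is unstable.
\item[\textup{(b)}] In particular, under conventions \textup{(C1)} and \textup{(C2)}, the rule is unstable.
\end{itemize}
\end{theorem}
\end{tcolorbox}

Most rules in Table~\ref{tab:moss} use the horizon, so (C2) is not evident for them. The same proof handles them without it.

\begin{corollary}\label{cor:moss}
Let the arms be as in Theorem~\ref{thm:main}. Suppose that a symmetric rule \eqref{eq:rule} satisfies \eqref{eq:sandwich} whenever $\min_j n_{j,t}\ge k$, for some $\beta$ and all large $T$. Then it is unstable.

In particular, the first five rules in Table~\ref{tab:moss} are unstable. So are the last four, provided that $\KL(p,q)\ge c(p-q)^2$ for some $c>0$ and all $p,q$.
\end{corollary}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Draw all rewards in advance. Let $(X_{j,i})_{j\in[K],\,i\ge1}$ be i.i.d.\ and independent of any randomization in the rule, and let the $i$th pull of arm $j$ return $X_{j,i}$. With $S_{j,n}=\sum_{i\le n}(X_{j,i}-\mu)$, we have $\muh_{j,t}-\mu=S_{j,n_{j,t}}/n_{j,t}$. Kolmogorov's inequality and the central limit theorem \citep[Sections~2.5 and~3.4]{D} state that, for $x>0$,
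\[
\prob\Big(\max_{n\le N}|S_{j,n}|>x\Big)\le\frac{N\sigma^2}{x^2},
\qquad
\lim_{n\to\infty}\prob\big(S_{j,n}<-x\sqrt n\big)=\Phi(-x/\sigma)>0,
\]
where $\Phi$ is the standard normal distribution function.

Suppose that the rule is stable, and take $T$ large enough that $k\ge1$. For part~(a) we must show that $\prob(\ET)\to0$.

\paragraph{Step 1: An arm that must exceed $2k$ pulls.}
Let $a$ be an arm with the largest $n^*_{a,T}$, and fix an arm $b\ne a$. Both are deterministic. With probability tending to one, all $K$ ratios in \eqref{eq:stable} lie in $[0.9,1.1]$, and then $n_{a,T}\ge\frac9{11}\max_jn_{j,T}\ge\frac{9T}{11K}>\frac{3T}{4K}\ge2k$. Thus
\begin{equation}\label{eq:many}
\prob(n_{a,T}\le2k)\to0.
\end{equation}
On $\ET$ we have $n_{a,s}\le k$ and $n_{b,s}\ge k/3$. So the event $E=\ET$ has two properties.
\begin{itemize}
\item[(i)] \emph{$E$ does not depend on the block $X_{a,k+1},\dots,X_{a,2k}$.} Indeed, on $E$ the first $s$ rounds do not read the block, so $E$ still occurs after any change to it.
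\item[(ii)] \emph{On $E$, whenever $n_{a,t}=2k$, both \eqref{eq:sandwich} and $n_{b,t}\ge k/3$ hold.} Indeed, any such $t$ exceeds $s$.
\end{itemize}

\paragraph{Step 2: An unlucky block stops that arm.}
Fix $C>0$, and let
\[
D=S_{a,2k}-S_{a,k},\qquad
G=\Big\{|S_{a,k}|\le C\sqrt k,\ \ \max_{n\le T}|S_{b,n}|\le C\sqrt k\Big\}.
\]
Suppose that $E\cap G$ occurs and that arm $a$ gets its $(2k+1)$th pull in some round $t+1\le T$. By \eqref{eq:rule} and (ii),
\[
\frac{D+C\sqrt k}{2k}+\frac{\beta}{\sqrt{2k}}
\ \ge\ U_a(t)-\mu\ \ge\ U_b(t)-\mu\ \ge\ -\frac{3C+\sqrt3\,\beta}{\sqrt k}.
\]
Since $\sqrt2+2\sqrt3<5$, this forces $D\ge-(7C+5\beta)\sqrt k$. Neither $E$ nor $G$ depends on the block, so $E\cap G$ is independent of $D$. Hence
\[
\prob(E\cap G)\;\prob\big(D<-(7C+5\beta)\sqrt k\big)\ \le\ \prob(n_{a,T}\le2k).
\]
The right side tends to $0$ by \eqref{eq:many}. The second factor on the left has a positive limit by the central limit theorem. Therefore $\prob(E\cap G)\to0$, and Kolmogorov's inequality gives
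\[
\limsup_{T\to\infty}\prob(E)\le\limsup_{T\to\infty}\prob(G^c)
\le\lim_{T\to\infty}\frac{\sigma^2(k+T)}{C^2k}=\frac{\sigma^2(1+4K^2/3)}{C^2}.
\]
Letting $C\to\infty$ yields $\prob(E)\to0$, which proves (a).

\paragraph{Part (b).}
If the rule were stable, (C2) would give deterministic $m_T$ with $n_{1,s}/m_T\xrightarrow{\prob}1$. By (C1), the same $m_T$ serves for every arm, and summing over the arms gives $s/m_T\to K$. Then $n_{j,s}/T\xrightarrow{\prob}1/(2K^2)$ for all $j$. So $\prob(\ET)\to1$, contradicting (a). \qed

\section{Discussion}

After order $T$ pulls, a bonus obeying \eqref{eq:sandwich} is $O(T^{-1/2})$. With probability bounded away from zero, a further block of order $T$ rewards lowers the sample mean by any prescribed multiple of $T^{-1/2}$. Such a bonus therefore cannot guarantee that the arm is pulled again, and this alone causes the instability. The argument treats $K$ as fixed. It does not identify the limiting law of the pull counts or of the standardized sample means.

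\appendix

\section{Proof of Corollary~\ref{cor:moss}}

Step~2 used only \eqref{eq:many}, (i) and (ii), so we may apply it to another event $E$. Suppose that the rule is stable. The symmetry argument of part~(b), applied at time $T$, gives $n_{j,T}/T\xrightarrow{\prob}1/K$ for all $j$. Hence \eqref{eq:many} holds for every arm. Let
\[
E_j=\big\{n_{j,t}=k=\min_i n_{i,t}\ \text{ for some }t\le T\big\}.
\]
With probability tending to one, all arms reach $k$ pulls, and then $E_j$ occurs for the last arm $j$ to do so. By symmetry, $\liminf\prob(E_1)\ge1/K$.

Take $a=1$, $b=2$ and $E=E_1$. Up to a time witnessing $E_1$, only $k$ rewards of arm~$1$ have been read, which gives (i). Any $t$ with $n_{1,t}=2k$ comes later, so all counts at time $t$ are at least $k$, which gives (ii). Step~2 now yields $\prob(E_1)\to0$, a contradiction.

The rules in Table~\ref{tab:moss} are symmetric. If $n=n_{a,t}\ge k$ and $T$ is large, then $T/n\le2K^2$. Since $n\le t\le T$ and $H\ge n$, every $f$ in the table then lies in $[0,F]$ for a constant $F=F(K,\epsilon)$. An additive index therefore satisfies \eqref{eq:sandwich} with $\beta=\sqrt F$. For a KL index, every qualifying $q$ has $c(\muh_{a,t}-q)^2\le F/n$, so $\beta=\sqrt{F/c}$ works. \qed

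\paragraph{Remark.}
One may also read (A3) as a property of the index formula, required of every history in $\ET$ whether or not the rule produces that history. On this reading, (A1) can replace (C2) in Theorem~\ref{thm:main}(b). For large $T$, any history with all counts at least $k$ can be reordered so that its first $s$ rounds cycle through the arms. The reordered history lies in $\ET$, and by (A1) it ends with the same indices. So Corollary~\ref{cor:moss} applies.

\section{Necessity of the Conventions}\label{app:examples}

Each rule below has $K=2$, breaks ties uniformly, satisfies (A1)--(A3) with $1$-sub-Gaussian rewards, and is stable. Each violates exactly one of $\sigma>0$, (C1) and (C2).

\paragraph{Without $\sigma>0$.}
Take constant rewards and $U_a(t)=\muh_{a,t}+1/\sqrt{n_{a,t}}$. The two counts never differ by more than one.

\paragraph{Without (C1).}
Take Bernoulli$(1/2)$ rewards, $U_1(t)=1+9/n_{1,t}$ and $U_2(t)=1+1/n_{2,t}$. By induction, $|n_{1,t}-9n_{2,t}|\le9$ for $t\ge2$, so $n_{1,t}/t\to9/10$. The rule is stable, and $\ET$ is empty for large $T$.

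\paragraph{Without (C2).}
Take Bernoulli$(1/2)$ rewards and $U_a(t)=1+n_{a,t}\mathbf 1\{n_{a,t}<T/2\}$. After initialization, the rule pulls one arm until its count is $\lceil T/2\rceil$, and then pulls the other. It is stable with $n^*_{a,T}=T/2$. For $T>16$, one arm has a single pull at time $s$, so $\ET$ is empty.

\medskip
In the last two examples the indices are at least $1$, so they are valid upper bounds for the mean. Assumption (A3) is vacuous for large $T$, and a large enough $\beta$ covers the finitely many remaining horizons.

\end{document}
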